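# Invariant Conditional Preference Orders and their Equivariant Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider conditional preference orders, in the sense of Drapeau and Jamneshan, over a standard atomless probability space. We assume that all measure-preserving relabellings of the states act on the acts, compatibly with conditioning, and leave the preference invariant. Without any continuity, measurability or countability assumption, we prove that such a preference is lexicographic in a well-ordered family of binary criteria which commute with the relabellings. If it has a conditional numerical representation, then it has one which commutes with the relabellings. We deduce the corresponding statements for continuous and for affine representations. Examples show that the first two results fail for the group of all null-set-preserving relabellings, and for the full group of an ergodic transformation.

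**Keywords:** Conditional Preferences, State Independence, Lexicographic Utility, Law Invariance

**AMS Classification:** 91B06, 37A05, 06A05. **JEL Classification:** C60, D81

## 1. Introduction

In decision theory, a utility is expected to depend on the state only if the preference does. Consider a person whose plans are contingent on the position at which a wheel of fortune stops. She may care about what a plan delivers, and about the way in which it depends on chance. She does not care how the positions are labelled: if they are permuted without changing probabilities, and all plans are permuted accordingly, her ranking stays the same. Can her utility be chosen to ignore the labels as well?

Contingent rankings of this kind are modelled by the conditional preference orders of Drapeau and Jamneshan [5]. They prove conditional versions of the theorems of Debreu, Rader, and von Neumann and Morgenstern, in which the utility of an act is a random variable. Such a utility is determined only up to a state-dependent change of scale, and its construction involves choices which break any symmetry. With finitely many equally likely states, one can choose a utility in one state and copy it to the others. In an atomless space no single state can serve as a model, and the relabellings have no Haar measure over which to average.

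Several works derive the form of a utility from regularity and consistency assumptions. Wakker and Zank [16] and Berton, Doldi and Maggis [2] obtain state-dependent expected utilities from monotonicity, continuity and the sure-thing principle. Kupper and Schachermayer [11] obtain a state-independent utility from monotonicity, continuity, time consistency and law invariance.

Closer to our results are the lexicographic representations. Every classical complete preorder has one, see Sierpiński [14] and Chipman [3]. For a Borel order the criteria can be chosen Borel, see Harrington, Marker and Shelah [8]. Kanovei [9] treats Borel partial orders, and Kanovei and Lyubetsky [10] treat definable orders in the Solovay model. These refinements assume that the order is definable.

Our only assumption on the preference is symmetry. The probability space is standard and atomless, and every measure-preserving relabelling $T$ sends an act $x$ to an act $Tx$, compatibly with conditioning. We relate the following two properties:

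- *invariance* of a preference: $x\succcurlyeq y$ implies $Tx\succcurlyeq Ty$;
- *equivariance* of a utility: $U(Tx)=U(x)\circ T^{-1}$.

The main result, Theorem 4.2, states that a conditional preference order is invariant if and only if it is lexicographic in equivariant binary criteria. Theorem 4.3 then answers the question above: an invariant preference which has a conditional numerical representation has an equivariant one. To our knowledge neither statement has been considered before. Equivariance does not force the form $U(x)=u\circ x$ with a fixed function $u$, see Example 3.4.

The strategy of adding criteria until none breaks a tie is taken from [8, 10]. There, the remaining ties are analysed by a product forcing, which supplies generic copies of a point. In our setting an act may use up all the randomness of the state space, so independent copies of it need not exist. We show instead that a tie which is not an indifference produces an odometer along which the act improves, and that the two reflections of this odometer make this impossible. The odometer order is known from [9, 10] as the obstruction to definable linearization. Our construction adapts the cutting and stacking used for speedups by Arnoux, Ornstein and Weiss [1].

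Sections 2 and 3 introduce relabellings and invariant preferences. Section 4 contains the lexicographic, numerical and continuous representations, and Section 5 the affine one. Section 6 gives applications and two examples on the role of the group. Section 7 proves the Indifference Lemma, on which these results rest. The remaining proofs are in Appendix A.

## 2. Relabellings of Conditional Sets

Throughout, $(\Omega,\mathcal A,P)$ is a standard atomless probability space, that is, a copy of the unit interval. Events and maps are identified if they agree almost surely, so *non-empty* means of positive probability. Unions and intersections of arbitrary families of events are the essential ones, and each is attained by a countable subfamily. We write $\mathbf R$ for the real random variables.

A *relabelling* is a measure-preserving automorphism of $\Omega$, and $G$ denotes the group of all relabellings. For a random variable $\xi$ we put $T\xi=\xi\circ T^{-1}$, so that $T1_A=1_{TA}$. We use three classical facts.

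- **(F1)** Two events of equal probability are mapped onto each other by a relabelling. In particular, $\bigcup_{T\in G}TA=\Omega$ for $A\neq\emptyset$, and a random variable fixed by $G$ is constant.
- **(F2)** The group $G$ is simple, see Fathi [7], and is therefore generated by its involutions. Hence the relabellings which are the identity on a given event are generated by the involutions among them.
- **(F3)** Let $\eta$ be a random variable with values in a standard Borel space $Y$. If the conditional distributions of $P$ given $\eta$ are almost all atomless, then $\Omega$ is isomorphic to the product probability space $Y\times[0,1]$, with $\eta$ as first coordinate, see Rokhlin [13].

Let $X$ be a conditional set of acts, see [5, 6]. We write $[x=y]$ for the largest event $A$ with $x|A=y|A$. For every countable partition $(A_n)$ and acts $(x_n)$, there is a unique act $\sum x_n|A_n$ which coincides with $x_n$ on $A_n$. A map $U:X\to\mathbf R$ is a *conditional function* exactly when $U(x)=U(y)$ on $[x=y]$ for all $x,y$.

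**Definition 2.1.** A *relabelling action* is a group action of $G$ on $X$ such that
$$[Tx=Ty]=T[x=y]\qquad\text{for all }T\in G\text{ and }x,y\in X.$$
A conditional function $U:X\to\mathbf R$ is *equivariant* if $U(Tx)=TU(x)$ for all $T$ and $x$.

No regularity of $T\mapsto Tx$ is required.

**Example 2.2.** For a standard Borel space $Z$, the conditional set $L^0(Z)$ of $Z$-valued random variables carries the action $Tx=x\circ T^{-1}$. This covers random payoffs, random consumption streams, and the conditional lotteries of [5, Example 2.4].

**Example 2.3.** Suppose that further uncertainty is resolved later, on a product space $\Omega\times\Omega'$ with $\sigma$-algebra $\mathcal B$. Then $G$ acts through the first coordinate on the conditional set $L^1(\mathcal B)$ of [5, Example 2.3]. The conditional expectation $E[\,\cdot\mid\mathcal A]$ is equivariant.

## 3. Invariant Conditional Preference Orders

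From now on, $X$ is a conditional set with a relabelling action. A conditional preference order $\succcurlyeq$ is a reflexive, transitive and locally complete conditional relation on $X$. Let $[x\succcurlyeq y]$ be the largest event $A$ with $x|A\succcurlyeq y|A$. Thus $x\succcurlyeq y$ means $[x\succcurlyeq y]=\Omega$. By [5, Definition 3.1 and Lemma 3.2], the axioms amount to
$$[x=y]\subseteq[x\succcurlyeq y],\qquad [x\succcurlyeq y]\cap[y\succcurlyeq z]\subseteq[x\succcurlyeq z],\qquad [x\succcurlyeq y]\cup[y\succcurlyeq x]=\Omega .$$
We put $[x\succ y]=[y\succcurlyeq x]^c$ and $[x\sim y]=[x\succcurlyeq y]\cap[y\succcurlyeq x]$. A relation holds *on $A$* if the corresponding event contains $A$.

A conditional function $U$ is a *conditional numerical representation* if $x\succcurlyeq y$ is equivalent to $U(x)\geqslant U(y)$. By concatenation, it then satisfies $[x\succcurlyeq y]=\{U(x)\geqslant U(y)\}$.

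**Definition 3.1.** A conditional preference order is *invariant* if $x\succcurlyeq y$ implies $Tx\succcurlyeq Ty$ for every $T\in G$.

Although invariance is a global requirement, it has local consequences.

**Lemma 3.2.** *Let $\succcurlyeq$ be invariant, $x,y\in X$ and $T,T'\in G$.*

(i) *It holds $[Tx\succcurlyeq Ty]=T[x\succcurlyeq y]$.*

(ii) *If $T$ and $T'$ coincide on an event $B$, then $Tx\sim T'x$ on $TB$.*

*Proof.* (i) Let $A=[x\succcurlyeq y]$ and $z=x|A+y|A^c$. Then $z\succcurlyeq y$, hence $Tz\succcurlyeq Ty$. Since $Tz=Tx$ on $TA$, we get $TA\subseteq[Tx\succcurlyeq Ty]$. The same argument for $T^{-1}$ gives the other inclusion.

(ii) Let $S$ be an involution which is the identity on an event $A$, and let $w\in X$. The event $A\cap[Sw\succ w]$ is fixed by $S$. By (i), its image is $A\cap[w\succ Sw]$. These two events are equal and disjoint, so both are empty. Hence $Sw\sim w$ on $A$ for every $w$. By (F2) and transitivity, this extends to every relabelling $S$ which is the identity on $A$. Now take $S=T'T^{-1}$, $A=TB$ and $w=Tx$. ∎

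**Example 3.3.** A complete preorder $\succsim$ on $Z$ with universally measurable graph defines an invariant preference on $L^0(Z)$ by
$$[x\succcurlyeq y]=\{\omega: x(\omega)\succsim y(\omega)\}.$$

**Example 3.4.** Not every invariant preference arises in this way. For $x\in L^0(\mathbb R)$, let $U(x)$ be the indicator of the union of all events on which $x$ is constant. This is an equivariant conditional function. It ranks all constant acts equally, and strictly above every act with a continuous distribution. No utility of the form $u\circ x$ does so.

Replacing "constant" by "injective" gives another equivariant conditional function, which rewards acts for revealing the state. It takes the value $1$ at some uniformly distributed acts and $0$ at others. So an invariant comparison need not be determined by the joint law of the acts.

## 4. Equivariant Numerical Representations

We first describe all invariant preferences, whether representable or not. Given conditional functions $(U_\alpha)_{\alpha<\gamma}$ indexed by an ordinal, define the events of a tie
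$$I_\beta(x,y)=\bigcap_{\alpha<\beta}\{U_\alpha(x)=U_\alpha(y)\},\qquad\beta\leqslant\gamma .$$

**Definition 4.1.** The family $(U_\alpha)_{\alpha<\gamma}$ is a *lexicographic representation* of $\succcurlyeq$ if, for all $x,y\in X$,
$$[x\succ y]=\bigcup_{\beta<\gamma}I_\beta(x,y)\cap\{U_\beta(x)>U_\beta(y)\}.\tag{4.1}$$
A conditional function is *binary* if its values are indicators of events.

The events $I_\beta(x,y)\setminus I_{\beta+1}(x,y)$ of a first difference form a partition of $I_\gamma(x,y)^c$, so only countably many are non-empty. Finitely many families of random variables can thus be compared state by state along a common countable set of indices. In particular, lexicographic comparison is transitive and locally complete.

**Theorem 4.2.** *A conditional preference order on $X$ is invariant if and only if it has a lexicographic representation by equivariant binary conditional functions.*

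*Proof.* **The if-part** follows from (4.1).

**The only-if-part.** We construct by recursion equivariant binary functions $U_\alpha$ such that
$$U_\alpha(x)\geqslant U_\alpha(y)\quad\text{on }I_\alpha(x,y)\cap[x\succcurlyeq y].\tag{4.2}$$
By induction, (4.2) implies $[x\sim y]\subseteq I_\beta(x,y)$ for every $\beta$. In particular, each $U_\alpha$ is a conditional function.

Suppose that $(U_\alpha)_{\alpha<\beta}$ is given. For $z\in X$ and $B\in\mathcal A$, define
$$C_{z,B}(w)=\bigcup_{T\in G}TB\cap I_\beta(w,Tz)\cap[w\succcurlyeq Tz],\qquad w\in X .$$
The function $w\mapsto 1_{C_{z,B}(w)}$ is equivariant by Lemma 3.2(i), and it satisfies (4.2) for $\alpha=\beta$ by transitivity. If one of these functions distinguishes some pair $x,y$ on a non-empty part of $I_\beta(x,y)$, we take it as $U_\beta$. Otherwise we stop.

Each step strictly decreases $P(I_\beta(x,y))$ for some pair, and for a given pair this happens at most countably often. So the recursion stops at some ordinal $\gamma$. Write $I=I_\gamma$. The events $C_{z,B}$ formed at this last stage satisfy
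$$C_{z,B}(x)\cap I(x,y)=C_{z,B}(y)\cap I(x,y)\qquad\text{for all }x,y,z,B.\tag{4.3}$$
We show that $I(x,y)=[x\sim y]$.

Fix $x$. Let $H$ be the group of relabellings which fix every $U_\alpha(x)$, that is, of those $S$ with $I(x,Sx)=\Omega$. Let $\mathcal F$ be the $\sigma$-algebra of events fixed by $H$. Since every $U_\alpha(x)$ is $\mathcal F$-measurable, $H$ is exactly the group of relabellings fixing all events of $\mathcal F$. We need the following observation.

> $(\ast)$ If $T\in G$ and $\emptyset\neq A\subseteq I(x,Tx)$, then there are $\emptyset\neq A'\subseteq A$ and $S\in H$ such that $S=T$ on $T^{-1}A'$.

Indeed, if $T$ is the identity on $T^{-1}A$, take $S=\mathrm{id}$. Otherwise there is a non-empty $A'\subseteq A$ disjoint from $T^{-1}A'$. Let $S$ be $T$ on $T^{-1}A'$, $T^{-1}$ on $A'$, and the identity elsewhere. Since $U_\alpha(x)=U_\alpha(x)\circ T^{-1}$ on $A'$ for every $\alpha$, we have $S\in H$.

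In the situation of $(\ast)$, it holds $SB\cap A'=TB\cap A'$ for every $B$, and $Sx\sim Tx$ on $A'$ by Lemma 3.2(ii). Consequently,
$$C_{x,B}(x)=\bigcup_{S\in H}SB\cap[x\succcurlyeq Sx].$$
This event belongs to $\mathcal F$, because for $S\in H$ equation (4.3) gives $SC_{x,B}(x)=C_{x,B}(Sx)=C_{x,B}(x)$. The Indifference Lemma, Theorem 7.1, therefore yields $Sx\sim x$ for all $S\in H$. Using $(\ast)$ again, we obtain
$$I(x,Tx)\subseteq[x\sim Tx]\qquad\text{for all }T\in G.\tag{4.4}$$

Now let $y\in X$. Since $C_{x,\Omega}(x)=\Omega$, equation (4.3) shows that $I(x,y)$ is the union of the events
$$I(x,y)\cap I(y,Tx)\cap[y\succcurlyeq Tx],\qquad T\in G.$$
On each of them, $y\succcurlyeq Tx\sim x$ by (4.4). Hence $I(x,y)\subseteq[y\succcurlyeq x]$, and by symmetry $I(x,y)=[x\sim y]$.

Finally, (4.2) shows that $x\succ y$ on $I_\beta(x,y)\cap\{U_\beta(x)>U_\beta(y)\}$. These events, together with those for the pair $(y,x)$, cover $I(x,y)^c$. This proves (4.1). ∎

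For a representable preference, the hierarchy of criteria can be replaced by a single utility.

**Theorem 4.3.** *If an invariant conditional preference order has a conditional numerical representation, then it has an equivariant one.*

By [5, Theorem 4.6], equivariant representability is therefore equivalent to invariance together with the existence of a conditionally countable order dense subset.

Equivariance is also compatible with continuity. Suppose that $X$ carries a conditional topology. As in [5, Definition 4.7], a preference is conditionally upper semi-continuous if all sets $\{y:y\succcurlyeq x\}$ are conditionally closed. A utility is so if all sets $\{y:U(y)\geqslant m\}$, $m\in\mathbf R$, are conditionally closed. Continuity requires the same for the reverse inequalities.

**Theorem 4.4.** *Let $\succcurlyeq$ be invariant and have a conditional numerical representation. If $\succcurlyeq$ is conditionally upper semi-continuous, or conditionally continuous, then it has an equivariant representation with the same property.*

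The topology need not be invariant. If it is conditionally second countable, then representability follows from upper semi-continuity by [5, Theorem 4.8], and we obtain an equivariant version of Rader's theorem.

## 5. An Equivariant von Neumann–Morgenstern Representation

Let $X$ be a conditionally convex subset of a conditional vector space. We say that the action *respects mixtures* if
$$T(\lambda x+(1-\lambda)y)=(T\lambda)\,Tx+(1-T\lambda)\,Ty$$
for every random variable $0\leqslant\lambda\leqslant1$. This is the case for conditional lotteries.

Suppose that $\succcurlyeq$ is non-trivial, that is, $x\succ y$ for some acts $x,y$. Under the conditional independence and Archimedean axioms, [5, Theorem 5.1] provides a conditionally affine representation $W$. It also shows that any other one has the form $aW+b$ with $a,b\in\mathbf R$ and $a>0$. Invariance singles out a scale which is common to all states.

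**Theorem 5.1.** *Suppose that the action respects mixtures. Let $\succcurlyeq$ be a non-trivial invariant conditional preference order satisfying the conditional independence and Archimedean axioms. Then $\succcurlyeq$ has an equivariant conditionally affine representation. It is unique up to a positive affine transformation with deterministic coefficients.*

## 6. Further Representations and Consequences

Theorem 4.2 implies that no act can be improved by relabelling it, and it yields a zero-one law.

**Proposition 6.1.** *Let $\succcurlyeq$ be invariant and $x\in X$.*

(i) *If $T\in G$ and $Tx\succcurlyeq x$, then $Tx\sim x$.*

(ii) *If $Tx\sim x$ for all $T$ in an ergodic subgroup of $G$, then $Tx\sim x$ for all $T\in G$.*

*Proof.* Let $(U_\alpha)$ be as in Theorem 4.2. (i) If $I_\beta(Tx,x)=\Omega$, then $TU_\beta(x)\geqslant U_\beta(x)$. Both sides have the same law, so they are equal. The claim follows by induction. (ii) Every $U_\alpha(x)$ is fixed by the ergodic subgroup, hence constant, hence fixed by $G$. ∎

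**Example 6.2.** Consider random utility streams, $X=L^0([0,1]^{\mathbb N})$. Call a preference *anonymous* if every stream is indifferent to its finite permutations. Call it *weakly Paretian* if $x\succ y$ whenever $x_n>y_n$ for all $n\geqslant 1$. Complete orders of deterministic streams with both properties exist, see Svensson [15], but they are non-constructive, see Zame [17] and Lauwers [12].

No invariant conditional preference order has both properties, even with the axiom of choice. Indeed, identify $\Omega$ with $[0,1[^{\mathbb N}$ and let $x$ be the identity. The finite permutations act ergodically by the Hewitt–Savage law. Anonymity and Proposition 6.1 then give $Tx\sim x$ for all $T\in G$. Let $T^{-1}$ add $3^{-n}$ modulo $1$ to the $n$-th coordinate. With probability at least $1/2$, the stream $Tx$ exceeds $x$ at every date. By concatenation, the weak Pareto property gives $Tx\succ x$ on that event, a contradiction.

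On $L^0(Z)$ there is a stronger symmetry. A preference is *law invariant* if the validity of $x\succcurlyeq y$ depends only on the law of $(x,y)$. A conditional function is *law invariant* if there are Borel functions $u_\mu$ on $Z$ such that $U(x)=u_\mu\circ x$ whenever $x$ has law $\mu$.

**Proposition 6.3.** *For a law invariant conditional preference order on $L^0(Z)$, the criteria in Theorem 4.2 can be chosen law invariant. If the preference has a conditional numerical representation, then it has a law invariant one.*

This gives an almost sure counterpart of the theorem of [8] for orders which need not be Borel.

**Corollary 6.4.** *Let $\succsim$ be a complete preorder with universally measurable graph on a standard Borel space $Z$, and let $\mu$ be a probability on $Z$. There are a countable ordinal $\delta$ and a Borel map $f:Z\to\{0,1\}^\delta$ such that, for every coupling $\rho$ of $\mu$ with itself,*
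$$s\succsim t\iff f(s)\geqslant_{\mathrm{lex}}f(t)\qquad\text{for }\rho\text{-almost all }(s,t).$$

*Proof.* Apply Proposition 6.3 to Example 3.3, and let $u_{\alpha,\mu}$ be the resulting binary functions. Discard $\alpha$ if $u_{\alpha,\mu}$ is $\mu$-almost surely a Borel function of countably many of its predecessors. Since $L^2(\mu)$ is separable, only countably many indices remain, and they define $f$. A discarded index is never a first difference between two acts with law $\mu$. It remains to realize $\rho$ as the law of a pair of acts. ∎

We end with two examples on the role of the group. Conditional sets depend on $P$ only through its null sets, so one might expect the same results for all automorphisms of the algebra $\mathcal A$. This is false.

**Example 6.5.** Let $X$ be the conditional set of $\sigma$-finite measures $\nu\ll P$, ordered by $\nu\geqslant\nu'$. This order is represented by $d\nu/dP$. It is invariant under $\nu\mapsto\nu\circ T^{-1}$ for every automorphism $T$ which preserves null sets.

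Let $U$ be a conditional function commuting with all these automorphisms. By (F1), $U(P)$ and $U(2P)$ are constant. Choose $T$ with $P\circ T^{-1}=2P$ on a non-empty event. On that event,
$$U(2P)=U(P\circ T^{-1})=TU(P)=U(P).$$
So no such function distinguishes $2P$ from $P$, and Theorems 4.2 and 4.3 fail for the larger group.

**Example 6.6.** Let $R\in G$ be ergodic. Its full group $\Gamma$ consists of the relabellings with $T^{-1}\omega=R^{-k_T(\omega)}\omega$ for some integer-valued $k_T$. Let $\xi$ be an injective random variable. The acts $R^n\xi$, $n\in\mathbb Z$, are almost surely distinct. On the conditional set of their concatenations, define
$$W\Big(\sum R^n\xi\,|A_n\Big)=\sum n1_{A_n}.$$
For $T\in\Gamma$ we have $W(Tx)=TW(x)+k_T$. Hence the preference represented by $W$ is $\Gamma$-invariant. However, $R\xi\succ\xi$. By the argument of Proposition 6.1(i), it has no $\Gamma$-equivariant representation, numerical or lexicographic.

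## 7. The Indifference Lemma

Let $\succcurlyeq$ be invariant, and fix an act $x$ and a $\sigma$-algebra $\mathcal F\subseteq\mathcal A$. Let $H$ be the group of relabellings which fix every event of $\mathcal F$. For an event $B$, define
$$B^\uparrow=\bigcup_{S\in H}SB\cap[x\succcurlyeq Sx].$$
Informally, $B^\uparrow$ consists of the states where $x$ is at least as good as in some state of $B$ carrying the same $\mathcal F$-information. Note that $B\subseteq B^\uparrow$.

**Theorem 7.1 (Indifference Lemma).** *If $B^\uparrow\in\mathcal F$ for every event $B$, then $Tx\sim x$ for every $T\in H$.*

*Proof.* Write $\mathcal F=\sigma(\eta)$ for a real random variable $\eta$, and let $(P_t)$ be the conditional distributions of $P$ given $\eta$.

A *move* is a measure-preserving isomorphism $\varphi:B\to C$ between two events such that $\eta\circ\varphi=\eta$. Its domain and range then satisfy $P(B\mid\mathcal F)=P(C\mid\mathcal F)$. By (F1), a move extends to some $T\in G$. We call it *improving* if $x\succcurlyeq Tx$ on $C$. By Lemma 3.2(ii), this does not depend on the extension. Therefore restrictions of improving moves are improving, and so are countable unions with disjoint domains and disjoint ranges.

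*Step 1: If $P(B\mid\mathcal F)=P(C\mid\mathcal F)$, then there is an improving move from $B$ onto $C$.*

Take a maximal family of improving moves with disjoint non-empty domains in $B$ and disjoint ranges in $C$. It is countable. The remainders $B'\subseteq B$ and $C'\subseteq C$ have the same conditional probability. Since $(B')^\uparrow$ belongs to $\mathcal F$ and contains $B'$, it also contains $C'$.

If $C'\neq\emptyset$, then $C''=C'\cap SB'\cap[x\succcurlyeq Sx]$ is non-empty for some $S\in H$. The restriction of $S$ to $S^{-1}C''$ could then be added to the family. Hence $B'=C'=\emptyset$.

*Step 2: Reduction to atomless conditional distributions.*

Suppose that $Tx\not\sim x$ for some $T\in H$. Replacing $T$ by its inverse if necessary, we may assume that $C=[x\succ Tx]$ is non-empty. Put $B=T^{-1}C$. By Step 1 applied to the complements, the restriction of $T$ to $B$ extends to some $R\in H$ with
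$$x\succcurlyeq Rx\ \text{ on }\Omega\qquad\text{and}\qquad x\succ Rx\ \text{ on }C.$$

Let $m(\omega)=P_{\eta(\omega)}(\{\omega\})$. Every element of $H$ preserves almost every $P_t$, and thus fixes $m$. So $N=\{m=0\}$ satisfies $N^\uparrow=N$, and therefore $N\in\mathcal F$.

On $\{m\geqslant1/k\}$, the map $R$ permutes at most $k$ points of each fibre of $\eta$, so $R^{k!}$ is the identity there. By Lemma 3.2, on this event
$$x\succcurlyeq Rx\succcurlyeq R^2x\succcurlyeq\dots\succcurlyeq R^{k!}x\sim x .$$
It follows that $C\subseteq N$, and then also $B\subseteq N$. Since $N\in\mathcal F$, the conditional distributions over $N$ are atomless.

*Step 3: Construction of an improving odometer.*

A *tower* of height $h$ is a partition $L_0,\dots,L_{h-1}$ of $N$ with $P(L_i\mid\mathcal F)=1_N/h$, together with an improving move $Q:N\setminus L_{h-1}\to N\setminus L_0$ such that $QL_i=L_{i+1}$ for $i<h-1$.

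By (F3), the event $N$ with its normalized measure is a product $Y\times[0,1]$ with first coordinate $\eta$. The same holds for the base $L_0$ of any tower. In either case we call $Y\times[j2^{-k},(j+1)2^{-k}[$ a *cell* of order $k$.

The map $R$ preserves $\eta$, and by Lemma 3.2(ii) it is not the identity on $B$. So for some $k$ there are distinct cells $L_0,L_1$ of order $k$ in $N$ such that
$$B_0=B\cap L_0\cap R^{-1}L_1\neq\emptyset .$$
Enumerate the other cells of order $k$ arbitrarily. By Step 1 these cells are the levels of a first tower, in which $Q=R$ on $B_0$.

A tower of height $h$ is refined as follows. Split its base into the cells $M_0,\dots,M_{2^k-1}$ of some order $k\geqslant1$. Define the new levels by
$$L'_{i+jh}=Q^iM_j,\qquad 0\leqslant i<h,\quad 0\leqslant j<2^k,$$
and extend $Q$ by improving moves from $Q^{h-1}M_j$ onto $M_{j+1}$, $j<2^k-1$, given by Step 1.

For an event $A\subseteq N$, each $Q^{-i}(A\cap L_i)$ is approximated, as $k\to\infty$, by events generated by $\mathcal F$ and the cells $M_j$. Hence $A$ is approximated by events generated by $\mathcal F$ and the new levels. Fix a sequence which is dense among the subevents of $N$. At the $n$-th refinement, choose $k$ so large that its first $n$ members are approximated within $1/n$ in probability.

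The probabilities of the top and bottom levels tend to $0$. Thus the moves $Q$ combine to an automorphism of $N$, which we extend by the identity. We obtain $Q\in H$ with
$$x\succcurlyeq Qx\ \text{ on }\Omega\qquad\text{and}\qquad x\succ Qx\ \text{ on }RB_0.\tag{7.1}$$

The heights are increasing powers of $2$, and the level indices of a state are compatible modulo these heights. They define a random variable $\zeta$ on $N$ with values in the group $\mathbb Z_2$ of $2$-adic integers. Under $P(\,\cdot\mid N)$, it is Haar distributed and independent of $\eta$. By the approximation above, $\eta$ and $\zeta$ generate all subevents of $N$. So $(\eta,\zeta)$ identifies $N$ with $Y\times\mathbb Z_2$, and in these coordinates
$$Q(\eta,\zeta)=(\eta,\zeta+1).$$

*Step 4: Reflection.*

Define involutions $S_0,S_1\in H$ by $S_j(\eta,\zeta)=(\eta,j-\zeta)$ on $N$, and as the identity elsewhere. Then $Q=S_1S_0$. Let $S$ be either of them, so that $QS=SQ^{-1}$. Put $D=[x\succ Sx]$, which is contained in $N$ by Lemma 3.2(ii).

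Applying $SQ^{-1}$ to $x\succcurlyeq Qx$ gives $QSx\succcurlyeq Sx$. Hence on $QD=[Qx\succ QSx]$ we have
$$x\succcurlyeq Qx\succ QSx\succcurlyeq Sx .$$
Thus $QD\subseteq D$, and $QD=D$ because $Q$ preserves $P$. Addition of $1$ is ergodic on $\mathbb Z_2$, so $D\in\mathcal F$ and therefore $SD=D$. But $SD=[Sx\succ x]$ is disjoint from $D$. Both events are therefore empty, that is, $Sx\sim x$.

It follows that $Qx=S_1S_0x\sim S_1x\sim x$, which contradicts (7.1). ∎

## A. Technical Proofs

### A.1. Proof of Theorem 4.3

Let $W$ be a conditional numerical representation. After a strictly increasing transformation, we may assume $0<W<1$. A *cut* is a map $C:X\to\mathcal A$ such that
$$C(Tx)=TC(x)\qquad\text{and}\qquad C(y)\cap[x\succcurlyeq y]\subseteq C(x).$$

**Lemma A.1.** *If $x\succ y$ on a non-empty event $A$, then $A\cap C(x)\cap C(y)^c\neq\emptyset$ for some cut $C$.*

*Proof.* Let $(U_\alpha)$ be as in Theorem 4.2. Shrinking $A$, we may assume that $A\subseteq I_\beta(x,y)$ for some $\beta$ with $U_\beta(x)=1$ and $U_\beta(y)=0$ on $A$. Let $\mathcal G$ be the $\sigma$-algebra on $A$ generated by the $U_\alpha(x)$, $\alpha<\beta$.

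Suppose that $\mathcal G$ is atomless. It then carries two independent uniform variables $\xi$ and $\xi'$ under $P(\,\cdot\mid A)$. By (F3), we may identify $A$ with $[0,1[\,\times[0,1]$, with $\xi$ as first coordinate. For $s\in[0,1[$, let $T_s$ add $s$ modulo $1$ to this coordinate, and be the identity off $A$.

The variable $\xi$ is a Borel function of countably many $U_\alpha(x)$ with $\alpha<\beta$. On $A$, the variable $T_s\xi$ is the same function of the $U_\alpha(T_sx)$. Hence
$$A\cap I_\beta(T_sx,T_tx)=\emptyset\quad\text{for }s\neq t,\qquad\text{whereas}\qquad A\subseteq I_\beta(T_sx,T_sy).$$
By (4.1), any two of the random intervals $[W(T_sy),W(T_sx)]\subseteq[0,1]$ are almost surely disjoint on $A$. The uncountably many strictly positive numbers $E[(W(T_sx)-W(T_sy))1_A]$ thus have all their finite sums bounded by $1$. This is impossible.

So $\mathcal G$ has an atom, on which each $U_\alpha(x)$, $\alpha<\beta$, equals a constant $c_\alpha$. Put $c_\beta=1$ and $c_\alpha=0$ for $\alpha>\beta$. Let $C(w)$ be the event on which $(U_\alpha(w))$ is lexicographically at least $(c_\alpha)$. This is a cut, and the atom lies in $C(x)\cap C(y)^c$. ∎

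*Proof of Theorem 4.3.* We reduce to countably many cuts. For a cut $C$, put
$$a(C)=\operatorname*{ess\,sup}_{w\in X}\,W(w)1_{C(w)^c},\qquad b(C)=\operatorname*{ess\,inf}_{w\in X}\,\big(W(w)1_{C(w)}+1_{C(w)^c}\big).$$
Then
$$\{W(w)>a(C)\}\subseteq C(w)\qquad\text{and}\qquad\{W(w)<b(C)\}\subseteq C(w)^c.\tag{A.1}$$
Choose cuts $C_1,C_2,\dots$ such that, for all rationals $p,q$,
$$\bigcup_{C}\{p<b(C),\ a(C)<q\}=\bigcup_n\{p<b(C_n),\ a(C_n)<q\}.\tag{A.2}$$

Let $x\succ y$ on a non-empty event $A$. We claim that some cut $C$ satisfies
$$W(y)<b(C)\quad\text{and}\quad a(C)<W(x)\tag{A.3}$$
on a non-empty part of $A$. There are two cases.

- Suppose that $x\succ v\succ v'\succ y$ on a non-empty $A'\subseteq A$ for some acts $v,v'$. Apply Lemma A.1 to $v$, $v'$ and $A'$. On $A'\cap C(v)\cap C(v')^c$ we have $a(C)\leqslant W(v)$ and $b(C)\geqslant W(v')$, which gives (A.3).

- Otherwise, there are an act $v$ and a non-empty $A'\subseteq A$ such that $x\succ v\succcurlyeq y$ on $A'$, and no act lies strictly between $x$ and $v$ on any non-empty part of $A'$. Indeed, either $v=y$ and $A'=A$ will do, or some $v$ lies strictly between $x$ and $y$ on some non-empty $A'\subseteq A$, and then this pair will do. Apply Lemma A.1 to $x$, $v$ and $A'$. On $A'\cap C(x)\cap C(v)^c$ we have $a(C)\leqslant W(v)$ and $b(C)\geqslant W(x)$, which again gives (A.3).

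Inserting rationals $p$ and $q$ into the two inequalities of (A.3) and using (A.2), we find some $C_n$ which satisfies (A.3) on a non-empty part of $A$. By (A.1), this part lies in $C_n(x)\cap C_n(y)^c$. Since $A$ was arbitrary, these events cover $[x\succ y]$.

Define
$$U(x)=\sum_{n\geqslant1}2^{-n}1_{C_n(x)}.$$
Then $U(Tx)=TU(x)$. Moreover, $U(x)\geqslant U(y)$ on $[x\succcurlyeq y]$, with strict inequality on $[x\succ y]$. So $U$ is an equivariant conditional numerical representation. ∎

### A.2. Proof of Theorem 4.4

We use Debreu's Gap Lemma [4] in the following form: for every $\Lambda\subseteq\mathbb R$ there is a strictly increasing $g:\Lambda\to\mathbb R$ which is continuous for the order topology of $\Lambda$.

Let $U$ be given by Theorem 4.3. Let $K$ be the smallest closed set such that $U(x)\in K$ almost surely for every $x$. Call $t\in K$ an *endpoint* if it is not a limit of points of $K$ from both sides. There are only countably many endpoints. Let $\Lambda$ be $K$ without those endpoints $t$ for which $P(U(x)=t)=0$ for all $x$. Then $\Lambda$ is Borel, and $U(x)\in\Lambda$ almost surely for every $x$. With $g$ as above, $V=g\circ U$ is an equivariant representation.

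Let $\mathcal J$ be the countable family consisting of the rational open intervals which meet $K$ and the singletons of the endpoints in $\Lambda$. For $J\in\mathcal J$, some event $\{U(x)\in J\}$ is non-empty. By (F1), equivariance and concatenation, there is an act $z_J$ with $U(z_J)\in J$ almost surely. Moreover, for any $s<t$ in $\Lambda$, some $J\in\mathcal J$ satisfies $s<\inf J\leqslant\sup J\leqslant t$.

Fix $m\in\mathbf R$ and define the events
$$A_\infty=\{g(s)<m\text{ for all }s\in\Lambda\},\qquad A_J=\{g(s)<m\text{ for all }s\in\Lambda\text{ with }s<\sup J\}.$$
Each is the preimage of an interval under $m$. We claim that, for every act $y$,
$$\{V(y)<m\}=A_\infty\cup\bigcup_{J\in\mathcal J}\big(A_J\cap[z_J\succ y]\big).\tag{A.4}$$
The inclusion $\supseteq$ holds since $U(z_J)\leqslant\sup J$. Conversely, consider a state where $s=U(y)$ satisfies $g(s)<m$. If $s=\max\Lambda$, this state lies in $A_\infty$. Otherwise, order continuity gives $t>s$ in $\Lambda$ with $g<m$ on $\Lambda\cap\,]-\infty,t[$. The state then lies in $A_J\cap[z_J\succ y]$ for any $J$ with $s<\inf J\leqslant\sup J\leqslant t$.

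By (A.4), the conditional complement of $\{y:V(y)\geqslant m\}$ is the conditional union of $X|A_\infty$ and the sets $\{y:z_J\succ y\}|A_J$. It is therefore conditionally open if $\succcurlyeq$ is conditionally upper semi-continuous. The argument for lower semi-continuity is symmetric and uses the same $V$. ∎

### A.3. Proof of Theorem 5.1

Let $W$ be a conditionally affine representation, and let $U$ be an equivariant representation from Theorem 4.3. For $T\in G$, the map $x\mapsto T^{-1}W(Tx)$ is again a conditionally affine representation. Hence
$$T^{-1}W(Tx)=a_TW(x)+b_T\tag{A.5}$$
for some $a_T,b_T\in\mathbf R$ with $a_T>0$.

For a rational $q$, let $r_q$ be the essential infimum, over $w\in X$, of the random variables equal to $W(w)$ on $\{U(w)>q\}$ and to $+\infty$ elsewhere. Substituting $Tw$ for $w$, and using (A.5) and the equivariance of $U$, we obtain
$$T^{-1}r_q=a_Tr_q+b_T.\tag{A.6}$$

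Mixing two strictly ranked acts gives $x_1\succ x_2\succ x_3\succ x_4$. For suitable rationals $p$ and $q$, the event
$$\{U(x_1)>q>U(x_2)>U(x_3)>p>U(x_4)\}$$
is non-empty. On it,
$$W(x_4)\leqslant r_p\leqslant W(x_3)<W(x_2)\leqslant r_q\leqslant W(x_1).$$
The event $\{-\infty<r_p<r_q<\infty\}$ is therefore non-empty. It is fixed by $G$ in view of (A.6), so it equals $\Omega$. Consequently,
$$V(x)=\frac{W(x)-r_p}{r_q-r_p}$$
is a conditionally affine representation, and it is equivariant by (A.5) and (A.6).

If $aV+b$ is also equivariant, then $(a-Ta)V(x)+(b-Tb)=0$ for all $x$ and $T$. Evaluating at two strictly ranked acts gives $Ta=a$ and $Tb=b$. By (F1), $a$ and $b$ are constant. ∎

### A.4. Proof of Proposition 6.3

A law invariant preference is invariant, so Theorems 4.2 and 4.3 apply. Fix an isomorphism of $\Omega$ with $\Omega\times[0,1]$, and let $\pi:\Omega\to\Omega$ be its first coordinate. Let $U$ be any equivariant conditional function.

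For an act $x$ with law $\mu$, the conditional distributions given $x\circ\pi$ are atomless. By (F3), there is an isomorphism $\theta_x:\Omega\to Z\times[0,1]$ with first coordinate $x\circ\pi$. An irrational rotation of the second coordinate fixes $x\circ\pi$, and hence fixes $U(x\circ\pi)$. It follows that $U(x\circ\pi)=u\circ x\circ\pi$ for a Borel function $u$.

If $x'$ also has law $\mu$, then $x'\circ\pi=T(x\circ\pi)$ for $T=\theta_{x'}^{-1}\theta_x$. So the same function $u=:u_\mu$ serves for $x'$. Define $\hat U(x)=u_\mu\circ x$. Since $\hat U(x)\circ\pi=U(x\circ\pi)$, this is a law invariant conditional function, and it is binary if $U$ is.

By law invariance, $x\succcurlyeq y$ is equivalent to $x\circ\pi\succcurlyeq y\circ\pi$. Composition with $\pi$ preserves and reflects almost sure inequalities and lexicographic comparisons. Replacing every function $U$ of a representation by $\hat U$ therefore gives a representation of the same preference. ∎
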